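\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp bounds for the number of maximal lattice free bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jensen, Lauritzen and Roune proved that an integral $m\times n$ matrix has finitely many maximal lattice free bodies up to integral translation, and built these bodies from tuples of test vectors. We determine how many there can be when the $n\times n$ minors are bounded by $\Delta$. The maximum has order $\Delta^{1-1/\lceil n/2\rceil}$ for $m=n+1$ and order $\Delta^{m-n-1}$ for $n+2\le m\le 2n$. For larger $m$ we find the exponent up to an absolute constant factor.

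We also recover each body from at most $\lfloor m/2\rfloor-1$ vectors of the Graver basis, which is optimal. As an application we find the order of the largest type of a numerical semigroup with a given number of generators of bounded size.
\end{abstract}

\section{Introduction}

Our counting problem is most easily seen in the setting of the Frobenius problem. Let $S$ be the semigroup generated by coprime positive integers $a_0,\dots,a_n$. An integer $f\notin S$ is a \emph{pseudo-Frobenius number} if $f+a_i\in S$ for every $i$. The largest of these is the Frobenius number, and their number is the \emph{type} of $S$. For instance, $9,10,12,13$ generate
$$\{0,9,10,12,13,18,19,20,\dots\},$$
with pseudo-Frobenius numbers $11,14,15,16,17$. The type is at most two for three generators. By examples of Backelin it is unbounded for four \cite{FGH}.

Scarf and Shallcross \cite{SS} connected the Frobenius problem with \emph{maximal lattice free bodies}, the convex bodies that are maximal among those without interior integral points. For an integral $m\times n$ matrix $A$, let $\cM(A)$ be the set of such bodies of the form
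$$P_A(b)=\{x\in\RR^n\mid Ax\le b\}.$$
If the columns of $A$ are a basis of the integral relations among the $a_i$, then $|\cM(A)/\ZZ^n|$ is the type of $S$.

Jensen, Lauritzen and Roune proved that $\cM(A)/\ZZ^n$ is finite for every integral $A$, by describing each body with at most $m-1$ test vectors \cite[Theorem 4.2]{JLR}. For $m=n+1$ they search through $n$-tuples from a test set and obtain a list containing all the bodies \cite[Theorem 4.6]{JLR}. In fixed dimension the Frobenius number itself can be found in polynomial time \cite{Kannan,BW}, but any method that lists the bodies is limited by how many there are.

In this paper we make the finiteness theorem sharp. Fix $m>n\ge2$, and let $N(\Delta)$ be the maximum of $|\cM(A)/\ZZ^n|$ over integral $m\times n$ matrices whose $n\times n$ minors are at most $\Delta$ in absolute value. Our main result, Theorem \ref{main}, gives
$$
N(\Delta)\asymp
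\begin{cases}
\Delta^{1-1/\lceil n/2\rceil}&\text{if } m=n+1,\\
\Delta^{m-n-1}&\text{if } n+2\le m\le 2n.
\end{cases}
$$
For $m>2n$ we put $k=\min(m,2^n)-n$ and prove $\Delta^{k/18}\ll N(\Delta)\ll\Delta^{k-1}$. The exact exponent in this last range remains open for $n\ge3$. We also halve the length of the tuples in \cite{JLR}. This gives an algorithm that starts from the Graver basis of an arbitrary integral matrix and lists exactly its maximal lattice free bodies (\S\ref{sec:test}).

For numerical semigroups, the bound of Elias, Geramita and Valla (see \cite[\S2]{MS}) gives type $O(\Delta^{1-1/n})$. For four generators our exponent $1/2$ is not new. It follows from the comparison of type and number of relations by Chomicz \cite{Chomicz}, together with a theorem of Sato quoted there. For $m\ge n+2$ we know of no earlier estimate beyond the $O(\Delta^{m-1})$ that follows from the proximity argument of Cook, Gerards, Schrijver and Tardos \cite{CGST}.

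Several of our tools have precedents. The slack matrix of \S2 is the row-factorization matrix of Moscariello \cite{Mos} with one added to each entry. The boxes of Lemma \ref{boxes} are a lattice version of the cuboids into which Wulcan \cite{Wulcan} divides a generic staircase. Lemma \ref{half} is modelled on Seidel's proof of the asymptotic upper bound theorem \cite{Seidel}. The order of the count in Theorem \ref{test}(b) also follows from the work of Bayer, Peeva and Sturmfels \cite{BPS}. For generic matrices with $m=n+1$, the order of the count in Theorem \ref{test}(a) follows from Bj\"orner's relations \cite{Bj}. We make no genericity assumption.

\section{Preliminaries}

Throughout, $A$ is an integral $m\times n$ matrix of rank $n\ge2$ whose $n\times n$ minors are at most $\Delta$ in absolute value. We put $\cL=A\ZZ^n$ and $W=A\RR^n$. Vectors are compared coordinatewise, $e_i$ is a unit vector, and $\one=\sum e_i$. The lexicographic order is written $\prec$. Constants implied by $O$, $\ll$ and $\asymp$ depend only on $m$.

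\subsection{Corners}

Consider the set
$$H=\{x\in\ZZ^m\mid \text{no } z\in\cL \text{ satisfies } z\le x\}.$$
It is closed downwards and invariant under $\cL$. A \emph{corner} is a maximal element of $H$, and $t(A)$ denotes the number of classes of corners modulo $\cL$. An \emph{$i$-blocker} of a corner $c$ is a point $z\in\cL$ with $z\le c+e_i$. One exists for every $i$, and necessarily $z_i=c_i+1$.

We use two classical facts, recalled in \cite[\S4]{JLR}. A polytope is maximal lattice free if and only if it has no integral point in its interior and has one in the relative interior of each facet. Such a polytope has at most $2^n$ facets (Bell and Scarf).

\begin{Lemma}\label{corner}
The map $c\mapsto P_A(c+\one)$ is a bijection from the corners to the members of $\cM(A)$ with $m$ facets. Hence
$$t(A)\le|\cM(A)/\ZZ^n|\le\sum_{A'}t(A'),$$
where $A'$ runs over the row submatrices of rank $n$ with between $n+1$ and $2^n$ rows. If there is a corner, then $W$ contains no nonzero vector $v\le0$.
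\end{Lemma}

\begin{proof}
If $P_A(b)\in\cM(A)$ has $m$ facets, then $b$ is integral, and the first fact above says that $b-\one$ is a corner.

Conversely, let $c$ be a corner. If $v\in\cL$ had $v\le0$ and $v_i<0$, adding $v$ to an $i$-blocker would give a lattice point below $c$. Since $W$ is rational, the last assertion follows, and $P_A(c+\one)$ is bounded. The midpoint of a $1$-blocker and a $2$-blocker gives an interior point. An $i$-blocker makes only the $i$-th inequality tight, so it gives an integral point in the relative interior of a facet. Thus the body is maximal lattice free with $m$ facets.

Integral translation of the body corresponds to translation of $c$ by $\cL$. The upper bound follows by deleting redundant inequalities.
\end{proof}

\subsection{The Graver basis}

A sum of vectors is \emph{conformal} if the summands lie in a common closed orthant. The \emph{Graver basis} $G$ consists of the nonzero vectors of $\cL$ that are not conformal sums of two nonzero vectors of $\cL$. Every vector of $\cL$ is a conformal sum of elements of $G$. The next lemma is the standard argument behind \cite{CGST}.

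\begin{Lemma}\label{norm}
Intersect $W$ with the orthants, and suppose that every extreme ray of the resulting cones contains a nonzero $w\in\cL$ with $\|w\|_\infty\le M$. Then $\|g\|_\infty\le nM$ for all $g\in G$. One may always take $M=\Delta$.
\end{Lemma}

\begin{proof}
By Carath\'eodory's theorem, $g$ is a conformal sum of at most $n$ terms $\lambda w$ with $\lambda\ge0$. If some $\lambda\ge1$, then $g=w+(g-w)$ is conformal, so $g=w$. Otherwise $\|g\|_\infty\le nM$.

An extreme ray is cut out by $n-1$ independent rows of $A$. If $x$ is their vector of cofactors, the entries of $Ax$ are $n\times n$ minors or zero.
\end{proof}

A corner $c$ has finitely many blockers, by Lemma \ref{corner}. We let $z^i$ be its lexicographically least $i$-blocker, and define the \emph{slack matrix} by
$$\alpha_{ij}=c_j+1-z^i_j .$$
It depends only on the class of $c$. Its diagonal is zero and its other entries are positive integers.

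\begin{Lemma}\label{diff}
For $i\ne j$ we have $z^i-z^j\in G$. In particular $\alpha_{ji}\le n\Delta$.
\end{Lemma}

\begin{proof}
Suppose $z^i-z^j=g+g'$ is a conformal sum of nonzero vectors of $\cL$. Since $z^i_j<z^j_j$, we may assume $g_j<0$. The points $z^j+g$ and $z^j+g'$ lie coordinatewise between $z^i$ and $z^j$, and neither is below $c$.

The first point can exceed $c$ only in coordinate $i$. So it is an $i$-blocker and $g'_i=0$. Then the second can exceed $c$ only in coordinate $j$, so it is a $j$-blocker. Minimality gives $z^i\prec z^j+g=z^i-g'$ and $z^j\prec z^j+g'$, which is absurd. Finally, $\alpha_{ji}=z^i_i-z^j_i$, so Lemma \ref{norm} gives the bound.
\end{proof}

\subsection{Raising coordinates}

Let $D\subset\ZZ^m$ be closed downwards. To \emph{raise} coordinate $i$ of $x\in\ZZ^m$ in $D$ is to replace $x_i$ by the largest integer for which the point lies in $D$, if there is one. The following observation is immediate.

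\begin{Lemma}\label{raise}
Let $c\in D$ and $z\notin D$ with $z\le c+e_i$. If $z_l\le x_l\le c_l$ for all $l\ne i$, then raising coordinate $i$ of $x$ sets it to $c_i$.
\end{Lemma}

\section{Test sets and maximal lattice free bodies}\label{sec:test}

A corner is determined by its $m$ blockers. We show that half of them can be discarded.

\begin{Lemma}\label{half}
Let $m\ge2$, let $D\subset\ZZ^m$ be closed downwards, and let $c\in D$. Suppose that $v^i\notin D$ and $v^i\le c+e_i$ for $i=1,\dots,m$. Then there is a set $I$ of indices, with $1\le|I|\le m/2$, such that $c$ is obtained from
$$x=\max_{i\in I}v^i-\sum_{i\in I}e_i$$
by raising the coordinates outside $I$ in increasing order. The maximum is taken coordinatewise, and $I$ depends only on the differences of the $v^i$.
\end{Lemma}

\begin{proof}
Colour the indices with two colours, starting arbitrarily at $1$. For $l\ge2$, let $\phi(l)$ be the least index $i<l$ maximizing $v^i_l$, and give $l$ the colour opposite to that of $\phi(l)$. Both colours occur. Let $I$ be the smaller colour class, taking the class of $1$ in case of a tie.

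Since $v^i_i=c_i+1$, we have $x\le c$ with equality on $I$. Suppose that $i\notin I$ is about to be raised. By induction, the coordinates in $I$ and those before $i$ agree with $c$. For any other coordinate $l>i$ we have $\phi(l)\in I$, so $x_l\ge v^{\phi(l)}_l\ge v^i_l$. Lemma \ref{raise} now sets coordinate $i$ to $c_i$.
\end{proof}

For $m=n+1$, write $\bar v=(v_2,\dots,v_m)$. We call a finite set $T\subset\{v\in\cL\mid v\prec0\}$ a \emph{test set} if, whenever $u\in\NN^n$ and some $z\prec0$ in $\cL$ has $\bar z\le u$, some $v\in T$ has $\bar v\le u$. The test sets of \cite[Theorem 4.6]{JLR}, mapped into $\cL$ by $A$, have this property, as their perturbed cost vector represents $\prec$. By conformal decomposition, so does $\{g\in G\mid g\prec0\}$.

\begin{Theorem}\label{test}
Up to translation by $\cL$, the procedure of Lemma \ref{half} recovers every corner
\begin{enumerate}[(a)]
\item from at most $\lfloor m/2\rfloor-1$ vectors of $G$, so that $t(A)\ll|G|^{\lfloor m/2\rfloor-1}$;
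\item if $m=n+1$, from at most $\lfloor n/2\rfloor$ vectors of any test set $T$, so that $t(A)\ll|T|^{\lfloor n/2\rfloor}$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) Let $I$ be the set that Lemma \ref{half} assigns to the blockers $z^i$. Translate so that $z^j=0$ for $j=\min I$. By Lemma \ref{diff}, all the $z^i$ now lie in $G\cup\{0\}$. Apply Lemma \ref{half} to
$$D_G=\{x\in\ZZ^m\mid \text{no } g\in G\cup\{0\} \text{ satisfies } g\le x\}\supset H.$$
The corner is determined by $I$ and the vectors $z^i$ with $i\in I\setminus\{j\}$.

(b) Translate so that $z^1=0$. Then $c_1=-1$ and $\bar c\in\NN^n$. Put
$$D_T=\{u\in\ZZ^n\mid \text{no } v\in T \text{ satisfies } \bar v\le u\}.$$
A vector $v\in T$ with $\bar v\le\bar c$ would be a $1$-blocker preceding $z^1$. Hence $\bar c\in D_T$. For $i\ge2$ we have $z^i\prec0$, so some $v^i\in T$ has $\bar v^i\le\bar c+\bar e_i$. Apply Lemma \ref{half} in $\ZZ^n$ to $D_T$ and the $\bar v^i$.
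\end{proof}

\subsection{Listing the bodies}

Part (a) gives an algorithm. Run through all $I$ with $1\le|I|\le m/2$, put $j=\min I$ and $v^j=0$, and run through all choices of $v^i\in G$ for $i\in I\setminus\{j\}$. Carry out the procedure of Lemma \ref{half} in $D_G$, discarding the choice if a step is undefined. Accept the result $c$ if it is maximal in $D_G$, has $c_j=-1$, and is nonnegative elsewhere.

Every class of corners is found, by the proof above. Conversely, let $c$ be accepted, and suppose that $z\le c$ with $z\in\cL$. Some conformal summand $g\in G$ of $z$ has $g_j<0$. Then $g\le c$, a contradiction. Thus $c\in H\subset D_G$, and $c$ is a corner. The search takes $O(|G|^{\lfloor m/2\rfloor})$ arithmetic operations, and repetitions are removed by reduction modulo $\cL$.

Conformal sums stay conformal when coordinates are deleted. So the Graver basis of each submatrix $A'$ in Lemma \ref{corner} is contained in the projection of $G$, which may be used in its place. We therefore obtain all of $\cM(A)/\ZZ^n$ within the same time bound, and
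$$|\cM(A)/\ZZ^n|\ll|G|^{\lfloor m/2\rfloor-1}.$$

\begin{Example}
We show that the exponent in Theorem \ref{test}(a) is optimal for every $m=n+1\ge4$. Put $q=\lfloor m/2\rfloor$. Use coordinates $x_1,\dots,x_q,y_1,\dots,y_q$, and one more coordinate $w$ if $m$ is odd. Let $\cL_0$ consist of the integral vectors with coordinate sum zero and every $x_i+y_i$ even. Let $u\in\cL_0$ have $x_i=1$, $y_i=-1$ and $w=0$. For $r\ge1$ put
$$\cL=\ZZ u+r\cL_0.$$
Lemma \ref{norm} applies with $M=2r$. Since $\cL$ is a union of $r$ cosets of $r\cL_0$, we get $|G|\ll r$.

Let $p_i=e_{x_i}+e_{y_i}$. For $s_1=0$ and $s_2,\dots,s_q\in\{0,\dots,r-1\}$, define $c$ by
$$x_i=r+s_i,\qquad y_i=r-1-s_i,\qquad w=2r-1.$$
On the coset $\cL+rp_1$, the quantities $x_i+y_i$ and $w$ are multiples of $2r$ with sum $2r$. So no point of this coset is below $c$. Its points
$$rp_i+(s_i+1)u,\qquad rp_i+s_iu,\qquad 2re_w$$
are below $c+e_{x_i}$, $c+e_{y_i}$ and $c+e_w$ respectively. Hence $c-rp_1$ is a corner. The residue of $x_i-x_1$ modulo $r$ is invariant under $\cL$, so $t(A)\ge r^{q-1}$.

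Taking $T=\{g\in G\mid g\prec0\}$ shows that the exponent in (b) is optimal for odd $n$. For even $n$ we do not know whether it can be lowered by one.
\end{Example}

\section{Counting maximal lattice free bodies}

We come to the main result. Matrices of rank less than $n$ have no maximal lattice free bodies, so our rank assumption loses nothing.

\begin{Theorem}\label{main}
Fix $m>n\ge2$ and put $k=\min(m,2^n)-n$. As $\Delta\to\infty$:
\begin{enumerate}[(a)]
\item if $m=n+1$, then $N(\Delta)\asymp\Delta^{1-1/\lceil n/2\rceil}$;
\item if $2\le k\le n$, then $N(\Delta)\asymp\Delta^{k-1}$;
\item if $k>n$, then $\Delta^{\max(n-1,\,k/18)}\ll N(\Delta)\ll\Delta^{k-1}$.
\end{enumerate}
\end{Theorem}

The upper bounds follow from Lemma \ref{corner} and Propositions \ref{simplex} and \ref{general} below. The lower bounds are proved in \S\ref{sec:many} and \S\ref{sec:frob}. In this section we assume that $A$ has a corner, and coordinates are raised in $H$.

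Both upper bounds use the fact that a corner with large slacks occupies much room.

\begin{Lemma}\label{boxes}
Fix distinct indices $i_0,\dots,i_p$. For a corner $c$, put $w_s=\min_{s'<s}\alpha_{i_{s'}i_s}$ for $1\le s\le p$, and let
$$Q(c)=\Bigl\{c-\sum_{s=1}^p u_se_{i_s}\Bigm| u_s\in\ZZ,\ 0\le u_s<w_s\Bigr\}.$$
As $c$ runs through corners from distinct classes, all the points listed are pairwise incongruent modulo $\cL+\ZZ e_{i_0}$.
\end{Lemma}

\begin{proof}
Let $x\in Q(c)$. For $s'<s$ we have
$$z^{i_{s'}}_{i_s}\le c_{i_s}+1-w_s\le x_{i_s}.$$
By Lemma \ref{raise}, raising the coordinates $i_0,\dots,i_p$ in this order takes every point of $x+\ZZ e_{i_0}$ to $c$. Raising commutes with translation by $\cL$.

So if $x'\in Q(c')$ lies in $x+v+\ZZ e_{i_0}$ with $v\in\cL$, then $c'=c+v$. This forces $c'=c$ and $v=0$. As $x$ and $x'$ now have the same coordinate $i_0$, they are equal.
\end{proof}

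\subsection{The simplicial case}

Corners with small slacks will be counted by recording part of one row of the slack matrix. Let $i,j,h$ be distinct indices with $\alpha_{ih}\ge\alpha_{jh}$. The \emph{code} $(j;i,h)$ of the corner consists of these three indices and the $m-3$ \emph{entries} $\alpha_{jl}$ with $l\notin\{i,j,h\}$.

\begin{Lemma}\label{code}
A class of corners is determined by any one of its codes.
\end{Lemma}

\begin{proof}
Translate so that $z^j=0$. Then $c_l=\alpha_{jl}-1$ for all $l$, so the code gives every coordinate of $c$ except $c_i,c_h\ge0$. Set these two to zero. Since $z^i_h=\alpha_{jh}-\alpha_{ih}\le0$, Lemma \ref{raise} shows that raising coordinate $i$ recovers $c_i$. Raising coordinate $h$ then recovers $c_h$.
\end{proof}

Suppose $m\ge4$ and put $q=\lfloor m/2\rfloor$. To each class of corners we attach three numbers. Let $R=\max(\alpha_{ij},\alpha_{ji})$ be a largest entry of the slack matrix, and put
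$$\rho=\max_h\min(\alpha_{ih},\alpha_{jh}).$$
Choose an index $l$ attaining this maximum, and put
$$\tau=\max_h\min(\alpha_{ih},\alpha_{jh},\alpha_{lh}).$$
Since only the diagonal entries vanish, $R\ge\rho\ge\tau\ge1$. Also $l\notin\{i,j\}$, and the last maximum is attained outside $\{i,j,l\}$.

\begin{Lemma}\label{short}
There is a code with at most $q-1$ entries greater than $\rho$ and, if $m$ is odd, with at least one entry at most $\tau$.
\end{Lemma}

\begin{proof}
Put $P=\{h\mid\alpha_{ih}<\alpha_{jh}\}$. After interchanging $i$ and $j$ if necessary, we have $|P|\le q$. Note that $i\in P$ and $j\notin P$. Let $L$ be the complement of $P\cup\{j\}$, so $|L|\ge m-q-1\ge1$.

For $h\in L$ we have $\alpha_{jh}\le\alpha_{ih}$, and hence $\alpha_{jh}\le\rho$. Thus $(j;i,h)$ is a code for every $h\in L$, and its entries greater than $\rho$ lie in the columns $P\setminus\{i\}$. This settles the case of even $m$.

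Let $m=2q+1$, so that $|L|\ge q\ge2$. If $\alpha_{jh'}\le\tau$ for some $h'\in L$, use the code $(j;i,h)$ with $h\in L\setminus\{h'\}$. We may therefore assume $\tau<\alpha_{jh}\le\alpha_{ih}$ for all $h\in L$. By the definition of $\tau$, this gives
$$\alpha_{lh}\le\tau<\alpha_{jh}\qquad(h\in L).$$
A code has $2q-2>q-1$ entries, so it suffices to find one with at most $q-1$ entries greater than $\tau$.

If $|P\setminus\{l\}|\le q-1$, use $(l;j,h)$ with any $h\in L\setminus\{l\}$. Otherwise $|P|=|L|=q$ and $l\in L$. If now $\alpha_{lh}\le\alpha_{jh}$ for some $h\in P$, use $(l;j,h)$. Its entries greater than $\tau$ lie in the columns $P\setminus\{h\}$.

In the remaining case,
$$\alpha_{ih}<\alpha_{jh}<\alpha_{lh}\qquad(h\in P),$$
and so $\alpha_{ih}\le\tau$ for $h\in P$. The lattice point $z^i+z^l-z^j$ is not below $c$. Hence some index $h$ satisfies
$$\alpha_{ih}+\alpha_{lh}\le\alpha_{jh}.$$
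This is impossible for $h=j$ and for $h\in P$. For $h\in L$ it forces $\alpha_{lh}=0$, that is, $h=l$. Therefore $\alpha_{il}\le\alpha_{jl}$, and $(i;j,l)$ is a code. Its entries greater than $\tau$ lie in the $q-1$ columns $L\setminus\{l\}$.
\end{proof}

\begin{Proposition}\label{simplex}
If $m=n+1$, then $t(A)\ll\Delta^{1-1/\lceil n/2\rceil}$.
\end{Proposition}

\begin{proof}
For $m=3$ this is Theorem \ref{test}(a). Let $m\ge4$, so that $q=\lceil n/2\rceil\ge2$, and put $V=\Delta^{1/q}$.

By Lemma \ref{corner}, no unit vector lies in $W$. So $\cL+\ZZ e_{i_0}$ has finite index in $\ZZ^m$. This index is the absolute value of the minor omitting row $i_0$, and is at most $\Delta$. For each class, let $h$ be an index attaining $\tau$. One of the sequences $(i,j,l,h)$ and $(j,i,l,h)$ gives a box of $R\rho\tau$ points in Lemma \ref{boxes}. There are at most $m^4$ sequences, so
$$\sum_{\text{classes}}R\rho\tau\le m^4\Delta.$$
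Hence at most $m^4\Delta/V$ classes have $R\rho\tau>V$.

For the other classes, round $R,\rho,\tau$ down to powers of two $R_0,\rho_0,\tau_0$. By Lemma \ref{short}, the entries of some code can be ordered so that the first $q-1$ are less than $2R_0$, the next $q-2$ are less than $2\rho_0$, and the remaining one, present for odd $m$, is less than $2\tau_0$. By Lemma \ref{code}, each triple $(R_0,\rho_0,\tau_0)$ accounts for $O(R_0^{q-1}\rho_0^{q-2}\tau_0)$ classes. Summing first over $R_0\le V/(\rho_0\tau_0)$, we find
$$\sum R_0^{q-1}\rho_0^{q-2}\tau_0\le2V^{q-1}\sum_{\tau_0\le\rho_0}\frac{\tau_0^{2-q}}{\rho_0}\le2V^{q-1}\sum_{s\ge0}\frac{s+1}{2^s}=8V^{q-1}.$$
Both $V^{q-1}$ and $\Delta/V$ equal $\Delta^{1-1/q}$.
\end{proof}

\subsection{More than $n+1$ facets}

For $m\ge n+2$ the group $\ZZ^m/(\cL+\ZZ e_i)$ is infinite, and we compare volumes instead.

\begin{Proposition}\label{general}
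If $m\ge n+2$, then $t(A)\ll\Delta^{m-n-1}$.
\end{Proposition}

\begin{proof}
Write $\kappa=m-n\ge2$ and
$$\RR^m/\cL=(W/\cL)\times W^\perp.$$
By the Cauchy--Binet formula, the torus $W/\cL$ has volume $O(\Delta)$. Give it the metric induced by the maximum norm, and let $\mu$ be the largest distance from $0$. Half of a shortest nonzero vector of $\cL$ shows that $\mu\ge1/2$.

Let $c$ be a corner. No $x\in W$ satisfies $x\le c-\mu\one$, since a lattice point nearest to $x$ would be below $c$. By Farkas' lemma, the polytope
$$\{y\in W^\perp\mid y\ge0,\ y\cdot\one=1\}$$
has a vertex $y$ with $y\cdot c<\mu$. It has at most $2^m$ vertices, as a vertex is determined by its support. For every $j$,
$$\sum_l y_l\alpha_{jl}=y\cdot(c+\one-z^j)<\mu+1\le3\mu.$$
Let $\alpha_{ji}$ be a largest entry of the slack matrix, and let $\alpha_{il}$ be a largest entry of row $i$. Let $R$ be the power of two with $R\le\alpha_{il}<2R$. Then
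$$y_iR\le y_i\alpha_{ji}<3\mu,$$
and $R\le n\Delta$ by Lemma \ref{diff}.

Fix the data $(y,i,l,R)$ and let $E$ be the number of classes having these data. Represent each by the corner with $z^i=0$, so that $c_i=-1$ and $0\le c_h\le2R-2$ for $h\ne i$. Consider the $ER^2$ integral points
$$c-se_l+ue_i\qquad(0\le s<R,\ 1\le u\le R).$$
They are pairwise incongruent modulo $\cL$, by Lemma \ref{boxes} for the sequence $(i,l)$ and because $e_i\notin W$. Each such point $x$ has $y\cdot x<4\mu$. The cubes $x+[0,1)^m$ therefore lie in
$$X=\{x\in[0,2R]^m\mid y\cdot x\le6\mu\},$$
and their union maps injectively to $\RR^m/\cL$. So the image of $X$ has volume at least $ER^2$.

We now bound this volume from above. The projection of $X$ to $W^\perp$ lies in a ball of radius $O(R)$. Since $\|y\|_2\ge m^{-1/2}$, it also lies in a slab of width $O(\mu)$. Its volume is thus $O(R^\kappa\min(1,\mu/R))$.

Over each point of $W^\perp$, the image of $X$ lies in a ball of radius $2R$ in the torus. The torus is connected, so it has points at each of the distances $0,5R,10R,\dots$ from $0$ that do not exceed $\mu$. The balls of radius $2R$ around these points are disjoint and have equal volume. Each such ball therefore has volume $O(\Delta\min(1,R/\mu))$. Multiplying the two estimates gives
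$$E\ll\Delta R^{\kappa-2}\min(R/\mu,\ \mu/R).$$
Here $R^{\kappa-2}\ll\Delta^{\kappa-2}$, and the sum of $\min(R/\mu,\mu/R)$ over all powers of two is at most $4$. Summing over the data proves the proposition.
\end{proof}

\section{Matrices with many bodies}\label{sec:many}

We begin with two ways of enlarging an example. Repeating a row changes neither $\cM(A)$ nor the bound on the minors. Alternatively we may pass to
$$A^+=\begin{pmatrix}A&-e_1\\0&1\end{pmatrix}.$$
The nonzero maximal minors of $A^+$ are, up to sign, those of $A$. The map $\ZZ^{m+1}\to\ZZ^m$ that fixes $e_1,\dots,e_m$ and sends $e_{m+1}$ to $e_1$ identifies the quotients by the two lattices. It also identifies the images of $\NN^{m+1}$ and $\NN^m$. A class of corners is an element outside this image which enters it when any unit vector is added. Hence $t(A^+)=t(A)$.

Consequently, a lower bound for $t$ on $m_0\times n_0$ matrices is a lower bound for $N(\Delta)$ whenever $n_0\le n$ and $m_0-n_0\le m-n$.

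\begin{Example}\label{exbox}
Let $d,r\ge2$. Let the columns of $B$ be a basis of the lattice of $x\in\ZZ^d$ with coordinate sum divisible by $r$, and put
$$A=\begin{pmatrix}B\\-B\end{pmatrix}.$$
This $2d\times d$ matrix has maximal minors $0$ and $\pm r$. For $w\in\NN^d$ with coordinate sum $r-2$, put $c=(-e_1,\,w+e_1)$. The condition $(x,-x)\le c$ reads
$$-w-e_1\le x\le-e_1.$$
It puts the coordinate sum of $x$ strictly between $-r$ and $0$, so $c\in H$. The vectors $x=e_i-e_1$ and $x=-w-e_1-e_i$ give blockers for the coordinates $i$ and $d+i$. Thus $c$ is a corner. The sum $w$ of its two halves is invariant under $\cL$, so
$$t(A)\ge\binom{r+d-3}{d-1}\gg r^{d-1}.$$
Taking $d=k$ proves the lower bound in Theorem \ref{main}(b). Taking $d=n$ gives the exponent $n-1$ in (c).
\end{Example}

In the next example exponentially many pairs of facets move independently, while the minors stay quadratic in the range of movement.

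\begin{Example}
Let $d,r\ge1$ and $p=2^d$. We use variables $(\xi,\theta,w)\in\ZZ^d\times\ZZ\times\ZZ$ and put $\nu=\sum_i2^{i-1}\xi_i$. For $0\le a<p$, let $\xi^a\in\{0,1\}^d$ be the binary expansion of $a$. Let $h_a(\xi)$ be the affine function that equals the Hamming distance to $\xi^a$ on $\{0,1\}^d$, and put
$$\ell_a=\theta-2a\nu+a^2.$$
Take $\beta_0=0$ and $\beta_1,\dots,\beta_{p-1}\in\{0,\dots,r-1\}$. Consider the $3p$ inequalities
$$\theta\le a^2+p^2h_a(\xi),\qquad \beta_a+1-r\ell_a\le w\le\beta_a+r\ell_a\qquad(0\le a<p).$$
They have the form $Ax\le c$, where $A$ does not depend on $\beta$. The rows of the first kind span all linear forms in $(\xi,\theta)$, so $A$ has rank $d+2$. Moreover $A=A_0+rA_1$, where $A_0$ and $A_1$ are independent of $r$, and the rows of $A_1$ are combinations of $\theta$ and $\nu$. As $A_1$ has rank at most two, all minors are $O(r^2)$.

The system has no integral solution. Indeed, the bounds on $w$ force $\ell_a>0$ for every $a$. If $\xi=\xi^a$, the first inequality gives $\ell_a=\theta-a^2\le0$. If $\xi\notin\{0,1\}^d$, let $\xi^a$ be the nearest vertex of the cube. Then $h_a(\xi)\le-1$, so $\ell_0=\theta<0$.

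Now consider the three points
$$(\xi^a,\,a^2+1,\,\beta_a),\qquad(\xi^a,\,a^2,\,\beta_a),\qquad(\xi^a,\,a^2,\,\beta_a+1).$$
Each violates a different one of the three inequalities with index $a$, by exactly one, and satisfies the other two. For $a'\ne a$ these points have $h_{a'}\ge1$, $\ell_{a'}\ge1$, $\theta\le p^2$ and $0\le w\le r$. So they satisfy all remaining inequalities, and $c$ is a corner.

Suppose two such corners differ by $A(\xi,\theta,w)^t$. The rows of the first kind give $\xi=0$ and $\theta=0$, and then $\beta_0=0$ gives $w=0$. Hence $t(A)\ge r^{p-1}$, which yields the exponent $(p-1)/2$ in $\Delta$.

If $k\ge18$ in Theorem \ref{main}(c), take the largest $p=2^d$ with $3p\le k$. Since $k<2^n$, we have $d+2\le n$, so the example can be enlarged to size $m\times n$. As $p>k/6$, its exponent is at least $k/12-1/2\ge k/18$. If $k<18$, Example \ref{exbox} already suffices. This completes the proof of (c).
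\end{Example}

\section{The Frobenius problem}\label{sec:frob}

Let $a=(a_0,\dots,a_n)$ be coprime positive integers generating $S$, and let the columns of $A$ be a basis of $\{v\in\ZZ^{n+1}\mid a\cdot v=0\}$. The maximal minors of $A$ are the $\pm a_i$. The map $c\mapsto a\cdot c$ identifies $\ZZ^{n+1}/\cL$ with $\ZZ$, and $H/\cL$ with $\ZZ\setminus S$. Classes of corners thus correspond to pseudo-Frobenius numbers. The following result contains the lower bound in Theorem \ref{main}(a), and so finishes the proof of that theorem.

\begin{Theorem}
Fix $n\ge2$. The largest type of a semigroup generated by $n+1$ coprime positive integers not exceeding $\Delta$ has order $\Delta^{1-1/\lceil n/2\rceil}$.
\end{Theorem}

\begin{proof}
The upper bound is Proposition \ref{simplex}. The lower bound is trivial for $n=2$, so let $q=\lceil n/2\rceil\ge2$. For $r\ge3$ put
$$M=r^{q-1},\qquad \Gamma=\{0,1,r,\dots,r^{q-2}\}.$$
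Let $S$ be generated by the $2q$ numbers
$$rM+\gamma\quad\text{and}\quad(r+1)M+\gamma\qquad(\gamma\in\Gamma),$$
which we call small and large. Repeat one of them if $n$ is even. They include $r^q$ and $r^q+1$, so they are coprime, and all are less than $2r^q$.

Let $w$ be a sum of $r-2$ elements of $\Gamma$, with repetitions allowed. Then $0\le w<M$. By uniqueness of expansions in base $r$, there are $\binom{r+q-3}{q-1}$ such sums. Put
$$f=(r^2-r-1)M+w.$$
A sum of at most $r-2$ generators is less than $(r-2)(r+1)M+M\le f$. A sum of at least $r-1$ generators is at least $(r-1)rM>f$. So $f\notin S$.

On the other hand,
$$f+rM+\gamma=(r-1)(r+1)M+w+\gamma$$
is a sum of $r-1$ large generators. Since $0\in\Gamma$,
$$f+(r+1)M+\gamma=r\cdot rM+w+\gamma$$
is a sum of $r$ small generators. Thus every such $f$ is a pseudo-Frobenius number, and the type is $\gg r^{q-1}$. It remains to take $r=\lfloor(\Delta/2)^{1/q}\rfloor$.
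\end{proof}

\begin{Example}
For $q=2$ and $r=3$ the generators are $9,10,12,13$, as in the introduction, and the proof produces the pseudo-Frobenius numbers $15$ and $16$.
\end{Example}

\begin{thebibliography}{99}

\bibitem{BW} A. Barvinok and K. Woods, \emph{Short rational generating functions for lattice point problems}, J. Amer. Math. Soc. \textbf{16} (2003), 957--979.

\bibitem{BPS} D. Bayer, I. Peeva and B. Sturmfels, \emph{Monomial resolutions}, Math. Res. Lett. \textbf{5} (1998), 31--46.

\bibitem{Bj} A. Bj\"orner, \emph{Face numbers of Scarf complexes}, Discrete Comput. Geom. \textbf{24} (2000), 185--196.

\bibitem{Chomicz} K. Chomicz, \emph{The type and cardinality of minimal presentations of numerical semigroups with embedding dimension four}, arXiv:2609.04000.

\bibitem{CGST} W. Cook, A. M. H. Gerards, A. Schrijver and \'E. Tardos, \emph{Sensitivity theorems in integer linear programming}, Math. Programming \textbf{34} (1986), 251--264.

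\bibitem{FGH} R. Fr\"oberg, C. Gottlieb and R. H\"aggkvist, \emph{On numerical semigroups}, Semigroup Forum \textbf{35} (1987), 63--83.

\bibitem{JLR} A. Jensen, N. Lauritzen and B. Roune, \emph{Maximal lattice free bodies, test sets and the Frobenius problem}, arXiv:0705.4439.

\bibitem{Kannan} R. Kannan, \emph{Lattice translates of a polytope and the Frobenius problem}, Combinatorica \textbf{12} (1992), 161--177.

\bibitem{Mos} A. Moscariello, \emph{On the type of an almost Gorenstein monomial curve}, arXiv:1507.05949.

\bibitem{MS} A. Moscariello and A. Sammartano, \emph{Open problems on relations of numerical semigroups}, arXiv:2406.00790.

\bibitem{SS} H. E. Scarf and D. F. Shallcross, \emph{The Frobenius problem and maximal lattice free bodies}, Math. Oper. Res. \textbf{18} (1993), 511--515.

\bibitem{Seidel} R. Seidel, \emph{The upper bound theorem for polytopes: an easy proof of its asymptotic version}, Comput. Geom. \textbf{5} (1995), 115--116.

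\bibitem{Wulcan} E. Wulcan, \emph{On a representation of the fundamental class of an ideal due to Lejeune-Jalabert}, arXiv:1304.5447.

\end{thebibliography}

\end{document}
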